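# Information Bounds for Estimating Vertex Strengths from Degrees in Weighted Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In random graphs with one strength parameter per vertex, the parameters are commonly estimated by matching degrees to their expectations. We determine how far this estimator of a single strength can be improved when the edges are independent, their densities are smooth and positive, and the strengths are bounded. For continuous sub-exponential weights whose mean has a nonvanishing derivative, it is locally asymptotically minimax among all functions of the degrees. We then let each of the $n$ vertices report its degree in each of $k_n$ weight classes. An explicit information bound holds whenever $k_n=o(n^2)$. Under a monotonicity condition, the bound is attained if the classes become fine, and the order $n^2$ is sharp: for continuous weights and suitable classes, the full Fisher information is recovered when $k_n/n^2\to\infty$. In the Rayleigh model, the best attainable efficiency has infimum $0$ over all strength distributions for plain degrees, and exactly $6/\pi^2$ for $o(n^2)$ classes.

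*Key words and phrases:* Colored degree sequence, entropy, local asymptotic minimax bound, moment estimator, Rayleigh distribution, weighted networks.

## 1. Introduction

Degrees are often the only part of a network that is collected or released, since a vertex can report them without naming its neighbors. In the β-model they are sufficient, and the maximum likelihood estimator is consistent and asymptotically normal (Chatterjee, Diaconis, and Sly (2011); Yan and Xu (2013)). They are also sufficient in the maximum entropy models of Hillar and Wibisono (2013).

Yan, Qin, and Wang (2016) considered a general edge distribution indexed by the sum $\alpha_i+\alpha_j$ of two vertex strengths. They developed an asymptotic theory for the moment estimator, which equates the degrees to their means. Wang, Zhang, and Yan (2022) added covariates and gave the limiting variance in sandwich form. In this generality the degrees need not be sufficient. The Rayleigh model in Section 3.5 of Yan, Qin, and Wang (2016), whose moment and likelihood equations differ, is an example.

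The lower bounds we know of for these models concern cases where the degrees are sufficient. Wahlström et al. (2017) gave Cramér–Rao bounds for the β-model. Feng et al. (2026) found the minimax rate for one strength in its sparse regime, and Vojnović and Wang (2026) gave minimax lower bounds for its hypergraph version. These results do not say what is lost by working with degrees in other models.

There are two ways to try to improve the moment estimator while still using only degrees. One can use a better function of the degree sequence. One can also replace $\sum_j a_{ij}$ by many generalized degrees $\sum_jT(a_{ij})$, up to a finely binned histogram of the weights at each vertex. Under the conditions of Section 2, we show that the first gains nothing for continuous or binary weights, and we find the exact gain from the second for $o(n^2)$ bins.

The closest work concerns a single unordered sample of independent, non-identical observations. Houssineau, Singh, and Jasra (2017) studied the loss of Fisher information caused by an unknown labelling. Han and Niles-Weed (2024) compared such samples with i.i.d. ones through a doubly stochastic matrix, a version of which appears in Appendix A. The new difficulty in a graph is that every weight is reported twice. Matching the reports of different vertices can reveal which neighbor a weight belongs to, and with $k_n\gg n$ most counts are zero or one, so a normal approximation to them is unavailable. We show that matching is useless to first order until $k_n$ is of order $n^2$.

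Section 2 states the bounds. Section 3 evaluates them for exponential families, location families, and the Rayleigh model. Section 4 discusses their limits, and the proofs are in the Appendices.

## 2. Main Results

### 2.1. Notation and preliminaries

The weights $a_{ij}=a_{ji}$, $1\le i<j\le n$, are independent and take values in a Borel set $\mathcal A\subset\mathbb R$. The weight $a_{ij}$ has density $f_{\alpha_i+\alpha_j}$ with respect to a σ-finite measure $\nu$. Fix $L>0$, let $\Theta=[-2L-2,2L+2]$, and put $f^*=\sup_{\theta\in\Theta}f_\theta$. The following is assumed throughout.

**(C1)** For each $a$, $f_\theta(a)$ is positive and twice continuously differentiable in $\theta\in\Theta$. There is a finite function $H(a)\ge1+|a|$ with $|\partial_\theta f_\theta|\le Hf_\theta$, $|\partial^2_\theta f_\theta|\le Hf_\theta$, and $\int H^2f^*d\nu<\infty$.

Write $s_\theta=\partial_\theta\log f_\theta$ and $\mu(\theta)=E_\theta a$. Define a number $\epsilon>0$ and a positive density $\varphi$ by $\inf_\theta f_\theta=2\epsilon\varphi$. Constants $C$ and $c$ do not depend on $n$.

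The degree sequence is $\mathbf d=(d_i)$, where $d_i=\sum_{j\ne i}a_{ij}$. A nonrandom measurable map $q_n:\mathcal A\to\{1,\dots,k_n\}$ divides the weights into classes. The *degree table* $D$ has entries
$$D_{ic}=\#\{j\ne i:q_n(a_{ij})=c\},\qquad i\le n,\quad c\le k_n .$$
It determines $\sum_jT(a_{ij})$ for every vertex $i$ and every $T$ that is constant on classes.

We estimate $\alpha_1$. Let $G_n$ be the empirical distribution of $\theta_j=\alpha_1+\alpha_j$, $j\ge2$. A sequence $\boldsymbol\alpha=\boldsymbol\alpha^{(n)}$ is *admissible with limit $G$* if $\limsup\|\boldsymbol\alpha\|_\infty<L$ and $G_n\to G$ weakly. For $T\in L^2(f^*\nu)$, the information of its moment equation, in the sense of Godambe (1960), is
$$J(G;T)=\frac{\{\int E_\theta(Ts_\theta)\,dG\}^2}{\int \mathrm{Var}_\theta(T)\,dG},$$
with $0/0=0$. Put
$$K(G)=\frac{(\int\mu'\,dG)^2}{\int\mathrm{Var}_\theta(a)\,dG},\qquad J(G)=\sup_TJ(G;T),\qquad I(G)=\int E_\theta s_\theta^2\,dG .$$
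Thus $K\le J\le I$, and $I$ is the Fisher information per edge at vertex 1 in the full graph.

**Lemma 1.** *There is a function $T_G$ with $|T_G|\le CH$, where $C$ does not depend on $G$, such that $r_\theta=s_\theta-(T_G-E_\theta T_G)$ satisfies*
$$\int r_\theta(a)f_\theta(a)\,dG(\theta)=0\quad\text{for all }a. \tag{2.1}$$
*Moreover, $J$ is weakly continuous in $G$, and*
$$J(G)=J(G;T_G)=\int\mathrm{Var}_\theta(T_G)\,dG,\qquad I(G)-J(G)=\int E_\theta r_\theta^2\,dG. \tag{2.2}$$

Let $\boldsymbol\alpha^h$ be $\boldsymbol\alpha$ with $h/\sqrt n$ added to its first coordinate. A *loss* $\ell(x)\ge0$ is a bounded, continuous, nondecreasing function of $|x|$. The local risk of a sequence of estimators is
$$R_\ell(\hat\alpha_1)=\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in F}E_{\boldsymbol\alpha^h}\,\ell\{\sqrt n(\hat\alpha_1-\alpha_1^h)\}.$$
Below, $Z$ is standard normal. If $\boldsymbol\alpha$ is admissible, then so is $\boldsymbol\alpha^h$, with the same limit. Hence an estimator with limit law $N(0,v)$ along all admissible sequences with limit $G$ has risk $E\ell(\sqrt vZ)$.

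### 2.2. Asymptotic results

The main tool is a finite-sample inequality. Put $\Delta_n=(\sqrt{k_n}+\log n)/n$.

**Proposition 1.** *Let $n\ge4$. Consider two graphs with independent weights, whose edge densities $(f_e)$ and $(g_e)$ are all at least $\epsilon\varphi$. Suppose that $f_e=g_e$ for edges not containing vertex 1, and that $g_{1j}-f_{1j}=u_j\varphi$ for bounded functions with $\sum_ju_j\equiv0$. Then the total variation distance between the two laws of $D$ is at most*
$$\frac{13}{\epsilon}\Big(\Delta_n\sum_j\|u_j\|_\infty^2\Big)^{1/2}.$$

**Remark 1.** Perturbations $u_j$ of size $n^{-1/2}$ can change the law of the full graph by a fixed amount. If they sum to zero and $k_n=o(n^2)$, the table cannot detect them. By (2.1), the part $r_\theta$ of the score points in such a direction.

The theorems use the following further conditions.

**(C2)** $\nu$ is Lebesgue measure on an open interval $\mathcal A$, and $f_\theta(a)$ is jointly continuous.

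**(C3)** For some bounded $T_0$, $\partial_\theta E_\theta T_0>0$ on $\Theta$.

**(C4)** For every bounded $T$, the class averages $T^{(n)}=E_\varphi(T\mid q_n)$ converge to $T$ in $L^1(\varphi\nu)$.

Condition (C3) follows by truncation if $\mu'$ has no zero on $\Theta$. Condition (C4) says that the classes become fine.

**Theorem 1.** *Let $\boldsymbol\alpha$ be admissible with limit $G$.*

(1) *If* (C2) *holds and $K(G)>0$, then every estimator based on $\mathbf d$ satisfies $R_\ell\ge E\ell(Z/\sqrt{K(G)})$ for every loss.*

(2) *If $\mu'$ has no zero on $\Theta$ and the weights are sub-exponential uniformly over $\Theta$, then the solution of $d_i=\sum_{j\ne i}\mu(\hat\alpha_i+\hat\alpha_j)$, $i\le n$, exists with probability tending to one, and $\sqrt n(\hat\alpha_1-\alpha_1)\Rightarrow N(0,1/K(G))$.*

Part (2) is essentially known (Wang, Zhang, and Yan (2022)) and is included to show that part (1) is attained. The normalization in Theorem 1(2) of Yan, Qin, and Wang (2016) is the special case in which the Jacobian of the moment equations equals the covariance matrix of $\mathbf d$ up to sign.

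**Theorem 2.**

(1) *Suppose that $k_n=o(n^2)$, and let $\boldsymbol\alpha$ be admissible with limit $G$, where $J(G)>0$. For any choice of classes, every estimator based on $D$ satisfies*
$$R_\ell\ge E\ell\big(Z/\sqrt{J(G)}\big)\quad\text{for every loss}. \tag{2.3}$$

(2) *Under* (C3) *and* (C4), *there is an estimator based on $D$ such that $\sqrt n(\hat\alpha_1-\alpha_1)\Rightarrow N(0,1/J(G))$ along every admissible sequence, whatever its limit $G$.*

Both lower bounds hold even if $\alpha_2,\dots,\alpha_n$ are known. The estimators attaining them do not need this knowledge.

To show that the order $n^2$ is sharp, let
$$p_n=\max_c\int_{\{q_n=c\}}Hf^*d\nu,\qquad\kappa=\limsup n^2p_n .$$

**Theorem 3.** *Assume* (C3), (C4), *and $\kappa<\infty$.*

(1) *For each $G$ and $\varepsilon>0$ there is an estimator based on $D$ such that, along every admissible sequence with limit $G$ and for every $M>0$,*
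$$\limsup_nE\min\{n(\hat\alpha_1-\alpha_1)^2,M\}\le\frac1{J(G)+e^{-\kappa/2}\{I(G)-J(G)\}}+\varepsilon .$$

(2) *If $\kappa=0$, there is an estimator based on $D$ such that $\sqrt n(\hat\alpha_1-\alpha_1)\Rightarrow N(0,1/I(G))$ along every admissible sequence.*

**Remark 2.** Assume (C2), (C3), and $J(G)<I(G)$. Take as classes $k_n\to\infty$ intervals of equal mass under $Hf^*\nu$. Their lengths tend to zero on compact subsets of $\mathcal A$, so (C4) holds, and $p_n=C/k_n$. The optimal variance is then $1/J(G)$ if $k_n/n^2\to0$ and $1/I(G)$ if $k_n/n^2\to\infty$. Taking $\ell(x)=\min(x^2,M)$ with $M$ large shows that (2.3) already fails when $\liminf k_n/n^2>0$.

## 3. Applications

### 3.1. Exponential families

By (2.2) and continuity in $\theta$, $J(G)=I(G)$ if and only if there is one function $T$ with $s_\theta=T-E_\theta T$ almost everywhere for all $\theta$ in the support of $G$. Integrating in $\theta$ gives the following.

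**Corollary 1.** *If the support of $G$ is a nondegenerate interval, then $J(G)=I(G)$ if and only if, on that interval, $f_\theta(a)=h(a)\exp\{\theta T(a)-\Lambda(\theta)\}$ almost everywhere for some $h$, $T$, and $\Lambda$.*

The generalized β-model, the Poisson model, and the maximum entropy models have this form with $T(a)=\pm a$, so $K=J=I$ for them.

For binary edges, the table with two classes is equivalent to $\mathbf d$, and $K=J$. Theorems 1(2) and 2(1) then show that the moment estimator is optimal among functions of the degrees for any link satisfying (C1) with nonvanishing derivative. For the probit link and $G$ as in Corollary 1, it is nevertheless inefficient.

### 3.2. Location families

Let $f_\theta(a)=p(a-\theta)$, where $p$ has mean zero and variance $\sigma^2$, and suppose that (C1) holds for every $L$. Then $K=1/\sigma^2$. The Stein kernel $\tau(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$ has mean $\sigma^2$ under $p$. Assume that its variance $v_\tau$ is finite.

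Let $G$ have a compactly supported $C^1$ density $g$ with $i(g)=\int g'^2/g<\infty$. The function $\rho=(\tau/\sigma^2-1)p$ satisfies $\rho'(x)=-p'(x)-xp(x)/\sigma^2$. For bounded $T$, integration by parts in $\theta$ therefore gives
$$\int E_\theta(Ts_\theta)g\,d\theta=\frac1{\sigma^2}\int\mathrm{Cov}_\theta(T,a)\,g\,d\theta+\frac1{\sigma^2}\int\mathrm{Cov}_\theta\{T,\tau(a-\theta)\}\,g'\,d\theta .$$
Apply the Cauchy–Schwarz inequality to both terms. Since bounded functions are dense in $L^2(f^*\nu)$, we obtain the following.

**Corollary 2.** *Under these assumptions,*
$$\frac1\sigma\le\sqrt{J(G)}\le\frac1\sigma+\frac{\sqrt{v_\tau\,i(g)}}{\sigma^2}.$$

Dilating $G$ by a factor $\lambda$ divides $i(g)$ by $\lambda^2$. Thus $J(G)\to K$ as the strengths spread out, and $o(n^2)$ weight classes then gain almost nothing over plain degrees. The limiting efficiency $1/(\sigma^2I)$ can be arbitrarily small. An example is the equal mixture of $N(0,1)$ and $N(0,t^2)$, for which $\tau$ is bounded and $I\to\infty$ as $t\to0$.

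### 3.3. Rayleigh distribution

Here $f_\theta(a)=ae^{-\theta}\exp(-a^2e^{-\theta}/2)$ for $a>0$. Conditions (C1)–(C3) hold with $H=C(1+a^4)$, as do the assumptions of Theorem 1(2). The score is $a^2e^{-\theta}/2-1$, so $I=1$. Scores at different $\theta$ do not differ by a constant, so $J(G)<1$ unless $G$ is a point mass.

The weight has mean $\sqrt{\pi/2}\,e^{\theta/2}$ and variance $(2-\pi/2)e^\theta$, which gives $K$. The quantity $J$ is unchanged by one-to-one transformations of the weights. Now $\log(a^2/2)$ is $\theta$ plus the logarithm of a standard exponential variable. After centering, this is a location family with $\sigma^2=\pi^2/6$ and $\tau(x)=O(1+|x|)$, so Corollary 2 applies.

**Corollary 3.** *In the Rayleigh model,*
$$K(G)=\frac{\pi}{4(4-\pi)}\,\frac{(\int e^{\theta/2}dG)^2}{\int e^\theta dG},\qquad\frac6{\pi^2}\le J(G)\le1=I(G).$$
*Over all compactly supported $G$, $\inf K(G)=0$ and $\inf J(G)=6/\pi^2$.*

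So no function of the degrees has efficiency above $\pi/\{4(4-\pi)\}\approx0.915$, and none has a positive efficiency guarantee over all $G$. Applying the moment estimator to the logarithms of the weights gives efficiency $6/\pi^2\approx0.608$ for every $G$. No estimator based on $o(n^2)$ classes can guarantee more.

## 4. Discussion

Under the stated conditions, $K$, $J$, and $I$ are the information about one strength in the degrees, in a fine degree table with $o(n^2)$ classes, and in the whole graph. The gap between $K$ and $J$ can be closed by transforming the weights before summing them. The gap between $J$ and $I$ comes from not knowing which neighbor carries which weight.

Several cases are not covered. When $k_n$ is proportional to $n^2$, Theorem 3(1) gives an attainable variance, but we have not shown that it is optimal. Theorem 1(1) does not treat lattice weights with more than two values, although Theorem 2 does. The classes are common to all vertices and are chosen before the data are seen. Finally, the strengths are bounded, and the infima in Section 3 are taken after $n\to\infty$. Diverging strengths would require control of the common component $\epsilon\varphi$.

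## Appendix A: Preliminaries and Proof of Lemma 1

We use three published results.

**(A1)** (van der Vaart and Wellner (1996), Theorem 3.11.5.) Suppose that for each $h\in\mathbb R$,
$$\log(dQ_{n,h}/dQ_{n,0})=hS_n-h^2\mathcal I/2+o_p(1)$$
under $Q_{n,0}$, where $S_n\Rightarrow N(0,\mathcal I)$ and $\mathcal I>0$. Then all estimators $\hat h_n$ satisfy $\sup_F\liminf_n\max_{h\in F}E_{Q_{n,h}}\ell(\hat h_n-h)\ge E\ell(Z/\sqrt{\mathcal I})$.

**(A2)** (Tropp (2012), Theorem 1.1.) Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most 2, and let $\lambda=\lambda_{\min}(ES)$. Then $P\{\lambda_{\min}(S)\le\lambda/2\}\le ne^{-\lambda/16}$.

**(A3)** (Yan, Qin, and Wang (2016), Lemma A.1.) Let $V$ be symmetric, with off-diagonal entries in a fixed interval $[m,M]\subset(0,\infty)$ and $v_{ii}=\sum_{j\ne i}v_{ij}$. Then, for large $n$, the maximum absolute row sum $\|V^{-1}\|_\infty$ is at most $C/n$.

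**Proof of Lemma 1.** Let $f_G=\int f_\theta\,dG$, $\bar s=f_G^{-1}\int s_\theta f_\theta\,dG$, and $b(\theta)=E_\theta\bar s$. Then $|\bar s|\le H$ and $\int b\,dG=0$. For bounded $t$ on $\Theta$, define
$$Bt(a)=\frac{\int t(\theta)f_\theta(a)\,dG}{f_G(a)},\qquad Pt(\theta)=E_\theta Bt .$$
The Markov operator $P$ preserves integrals against $G$. Since $f_\theta\ge2\epsilon\varphi$, it contracts $\sup t-\inf t$ by the factor $1-2\epsilon$. Hence $t=\sum_{m\ge0}P^mb$ converges uniformly, and $\|t\|_\infty\le\epsilon^{-1}\int Hf^*d\nu$.

Put $T_G=\bar s+Bt$. Then $E_\theta T_G=b+Pt=t$, and the left side of (2.1) equals $f_G(\bar s-T_G+Bt)=0$. It follows that
$$\int E_\theta(Ts_\theta)\,dG=\int\mathrm{Cov}_\theta(T,T_G)\,dG\quad\text{for all }T\in L^2(f^*\nu).$$
The Cauchy–Schwarz inequality and orthogonality give (2.2). The same identity shows that
$$J(G)=\max_{|T|\le CH}\int\{2E_\theta(Ts_\theta)-\mathrm{Var}_\theta T\}\,dG .$$
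These integrands are uniformly bounded and equicontinuous in $\theta$, because $H^2f_\theta$ and $H\partial_\theta f_\theta$ are continuous in $L^1(\nu)$. So $J$ is weakly continuous. ∎

## Appendix B: Proof of Proposition 1

Write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{MI}$ for mutual information. The proof of the next lemma adapts the random-order entropy method of Radhakrishnan (1997).

**Lemma B.1.** *Let $\Gamma$ be an Erdős–Rényi graph on $n\ge4$ vertices with any edge probability. Color its edges independently from any distribution on $k=k_n$ colors, and let $Y$ be the table of colored degrees. Then $\mathrm{MI}(\Gamma;Y)\le7n^2\Delta_n$.*

**Proof.** Condition on the number $m$ of edges, at a cost of at most $\mathrm{Ent}(m)\le2\log n$. Order and orient the edges at random. This gives arcs $\mathbf e=(e_t)_{t\le m}$, $e_t=(u_t,v_t)$, with i.i.d. colors $\mathbf c=(c_t)$ of law $p$, independent of $\mathbf e$.

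Among the first $t$ arcs, let $m_c^t$ count those of color $c$. Let $x^t_{cu}$ and $y^t_{cv}$ count those of color $c$ with tail $u$ and with head $v$, respectively. Put $W_t=(x^t,y^t)$. Since $Y$ is a function of $W_m$, it suffices to bound $\mathrm{MI}(\mathbf e;W_m)$.

Let $Q$ be the law under which the arcs are instead i.i.d. uniform on $\{1,\dots,n\}^2$. Under $Q$, all colored sequences compatible with $W_t$ are equally likely. Counting them gives
$$Q_t\{(u,v),c\}:=Q\{e_t=(u,v),c_t=c\mid W_t\}=\frac{x^t_{cu}\,y^t_{cv}}{t\,m^t_c},$$
with $0/0=0$. Write $Q_t(e)$ and $Q_t(c\mid e)$ for the marginal and conditional laws. Revealing the arcs from last to first gives the identity
$$n^{-2m}\prod_tp(c_t)=Q(W_m)\prod_tQ_t(e_t,c_t). \tag{B.1}$$

From now on, expectations and entropies refer to the true law. We have
$$\mathrm{MI}(\mathbf e;W_m)=\mathrm{Ent}(W_m)-\mathrm{Ent}(\mathbf c)+\mathrm{Ent}(\mathbf c\mid\mathbf e,W_m).$$
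Gibbs' inequality gives $\mathrm{Ent}(W_m)\le-E\log Q(W_m)$. Since $W_t$ is a function of $W_m$, $\mathbf e$, and $c_{t+1},\dots,c_m$, it also gives
$$\mathrm{Ent}(\mathbf c\mid\mathbf e,W_m)\le-\sum_tE\log Q_t(c_t\mid e_t).$$
Substituting (B.1) and using Jensen's inequality,
$$\mathrm{MI}(\mathbf e;W_m)\le\sum_{t\le m}\log\{n^2EQ_t(e_t)\}. \tag{B.2}$$

Now
$$tQ_t(e_t)=\sum_{(i,j)}\frac{1\{c_i=c_j\}}{m^t_{c_i}},$$
where the sum is over $i,j\le t$ with $u_i=u_t$ and $v_j=v_t$. The graph is simple, so the only such pair with $i=j$ is $(t,t)$. Given $\mathbf e$, the colors are exchangeable. Hence that term has mean $t^{-1}E\#\{c:m_c^t>0\}\le k/t$, and each other term has mean
$$\frac1{t(t-1)}E\sum_c(m^t_c-1)_+\le\frac1t .$$

For $i<t$, the events $u_i=u_t$ and $v_i=v_t$ are disjoint, and each has probability $1/(n+1)$. For distinct $i,j<t$, the conditional probability of $v_j=v_t$ given $u_i=u_t$ is $(n-2)/(n^2-n-4)\le1/n$. So the expected number of pairs is at most $(1+t/n)^2$, and
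$$n^2EQ_t(e_t)\le\frac{n^2k}{t^2}+\Big(1+\frac nt\Big)^2\le\Big(1+\frac{n^2k}{t^2}\Big)\Big(1+\frac nt\Big)^2 .$$
Since $\int_0^\infty\log(1+b^2/t^2)\,dt=\pi b$, the right side of (B.2) is at most $\pi n\sqrt k+2n(1+2\log n)\le6n^2\Delta_n$. Adding $2\log n$ completes the proof. ∎

**Proof of Proposition 1.** *Step 1: reduction to an exchangeable graph.* For $t\in[0,1]$, let $f^t_e=f_e+t(g_e-f_e)$. Take mutually independent variables
$$\eta_e\sim\text{Bernoulli}(\epsilon),\qquad y_e\sim\varphi,\qquad z_e\sim(f^t_e-\epsilon\varphi)/(1-\epsilon).$$
Set $a_e=y_e$ if $\eta_e=1$, and $a_e=z_e$ otherwise. Then $a_e\sim f_e^t$. For any function $0\le\Psi\le1$,
$$\frac d{dt}E_t\Psi(D)=\sum_j\int E_t\{\Psi(D)\mid a_{1j}=x\}\,u_j\varphi\,d\nu(x)=\frac1\epsilon E_t\Big\{\Psi(D)\sum_j\eta_{1j}u_j(y_{1j})\Big\}.$$

Let $Y$ be the degree table of the edges with $\eta_e=1$, and put $X_j(u)=E\{\eta_{1j}u(y_{1j})\mid\eta,Y\}$. The table $D$ is a function of $(\eta,Y,z)$, and $z$ is independent of $(\eta,y)$. Therefore
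$$\Big|\frac d{dt}E_t\Psi(D)\Big|\le\frac1\epsilon\Big[E\Big\{\sum_jX_j(u_j)\Big\}^2\Big]^{1/2}. \tag{B.3}$$
The right side involves only $(\eta,y)$, whose law is invariant under permutations of the vertices.

*Step 2: reduction to one edge.* By this invariance, the bilinear forms
$$A(u,v)=EX_j(u)X_j(v),\qquad B(u,v)=EX_j(u)X_l(v)\quad(j\ne l)$$
do not depend on $j$ or $l$. Since $\sum_ju_j=0$ and $|B(u,u)|\le A(u,u)$,
$$E\Big\{\sum_jX_j(u_j)\Big\}^2=\sum_j\{A(u_j,u_j)-B(u_j,u_j)\}\le2\sum_jA(u_j,u_j). \tag{B.4}$$

*Step 3: the bound for one edge.* Each $u_j$ has $\int u_j\varphi\,d\nu=0$. Let $u$ be any such function with $\|u\|_\infty\le1$. Put $\zeta_e=0$ if $\eta_e=0$. Otherwise, independently over edges, let $\zeta_e=\pm1$ with probabilities $\{1\pm u(y_e)\}/2$.

The graphs $\Gamma_\pm=\{e:\zeta_e=\pm1\}$ are Erdős–Rényi with edge probability $\epsilon/2$. Given $\zeta$, their weights are independent with densities $(1\pm u)\varphi$. Their tables $Y_\pm$ are thus conditionally independent, and $Y=Y_++Y_-$. By Lemma B.1,
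$$\mathrm{MI}(\zeta;Y)\le\mathrm{MI}(\Gamma_+;Y_+)+\mathrm{MI}(\Gamma_-;Y_-)\le14n^2\Delta_n .$$

On the other hand, $\eta$ is a function of $\zeta$, and given $\eta$ the nonzero $\zeta_e$ are independent fair signs. Also $E(\zeta_{1j}\mid\eta,Y)=X_j(u)$. Pinsker's inequality and symmetry give
$$\mathrm{MI}(\zeta;Y)\ge\mathrm{MI}(\zeta;Y\mid\eta)\ge\sum_e\mathrm{MI}(\zeta_e;Y\mid\eta)\ge\binom n2\frac{A(u,u)}2 .$$
Thus $A(u_j,u_j)\le75\Delta_n\|u_j\|_\infty^2$. Insert this in (B.4) and integrate (B.3) over $t$. ∎

## Appendix C: Proofs of the Lower Bounds

We replace the local alternatives by surrogate models. These give asymptotically the same law to the observed statistic, but carry less information even when the whole graph is seen.

### C.1. Surrogate models

Let $u_\theta(a)$ be uniformly bounded and continuous in $\theta$. Let $v_n(a)$ be uniformly bounded and tend to zero pointwise. Suppose that $\int u_\theta\varphi\,d\nu=\int v_n\varphi\,d\nu=0$. Define $Q_{n,h}$ by giving edge $1j$ the density
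$$f_{\theta_j+h/\sqrt n}-\frac h{\sqrt n}(u_{\theta_j}-v_n)\varphi \tag{C.1}$$
and leaving the other edges unchanged. For fixed $h$ and large $n$, this density is at least $\epsilon\varphi$.

For $|u|\le C$ and small $t$, the $t$-derivative of $(f_{\theta+t}-tu\varphi)^{1/2}$ is bounded by $CH\sqrt{f^*}$. At each $a$ it is jointly continuous in $\theta$, $t$, and the value $u(a)$. By dominated convergence, these families are differentiable in quadratic mean at $t=0$, uniformly in $\theta$ and $u$.

Their scores $s_\theta-u\varphi/f_\theta$ are bounded by $CH$, so Lindeberg's condition holds. The usual likelihood expansion (van der Vaart (1998), proof of Theorem 7.2) then gives the hypothesis of (A1), with
$$\mathcal I(u)=\int E_\theta(s_\theta-u_\theta\varphi/f_\theta)^2\,dG,$$
provided this is positive. Suppose that, for each $h$, the laws of a statistic under $Q_{n,h}$ and under $\boldsymbol\alpha^h$ differ by $o(1)$ in total variation. Since $\ell$ is bounded, every estimator based on that statistic then satisfies
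$$R_\ell\ge E\ell\big(Z/\sqrt{\mathcal I(u)}\big). \tag{C.2}$$

We construct $u$ by truncation. Given $T$ with $|T|\le CH$, let $r_\theta=s_\theta-(T-E_\theta T)$ and $A_M=\{H\le M,\ f^*\le M\varphi\}$. Put
$$u^M_\theta=\frac{r_\theta f_\theta}{\varphi}1_{A_M}-m_\theta,\qquad m_\theta=\int_{A_M}r_\theta f_\theta\,d\nu .$$
This function is bounded, continuous in $\theta$, and centered under $\varphi$. Also
$$s_\theta-u_\theta^M\varphi/f_\theta=T-E_\theta T+r_\theta1_{A_M^c}+m_\theta\varphi/f_\theta .$$
We have $A_M\uparrow\mathcal A$, $|r_\theta|\le CH$, $E_\theta r_\theta=0$, and $\varphi/f_\theta\le1/(2\epsilon)$. So the last two terms tend to zero in $L^2(f_\theta\nu)$, uniformly in $\theta$, and
$$\mathcal I(u^M)\to\int\mathrm{Var}_\theta(T)\,dG\quad\text{as }M\to\infty. \tag{C.3}$$

### C.2. Proof of Theorem 2(1)

Take $T=T_G$, $u=u^M$, and $v_n=\int u_\theta\,dG_n$. By (2.1), $\int u_\theta\,dG\equiv0$, so $v_n\to0$ pointwise. The perturbations in (C.1) sum to zero over $j$. By Proposition 1, the laws of $D$ under $Q_{n,h}$ and $\boldsymbol\alpha^h$ differ by $O(\Delta_n^{1/2})=o(1)$. Apply (C.2), let $M\to\infty$, and use (C.3) and (2.2). ∎

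### C.3. Proof of Theorem 1(1)

Take $T(a)=\lambda a$ with $\lambda=\int\mu'dG/\int\mathrm{Var}_\theta(a)\,dG$. The limit in (C.3) is then $K(G)$, and $\int E_\theta(ar_\theta)\,dG=0$. Hence $\gamma_M=\iint au^M_\theta\varphi\,d\nu\,dG\to0$ as $M\to\infty$.

Fix a bounded $w$ with $\int w\varphi\,d\nu=0$ and $\int aw\varphi\,d\nu=1$, and set
$$u_\theta=u^M_\theta-\gamma_Mw,\qquad v_n=w\iint au_\theta\varphi\,d\nu\,dG_n .$$
Then $v_n\to0$ for fixed $M$, and $\mathcal I(u)\to K(G)$ as $M\to\infty$. The functions $u_j=u_{\theta_j}-v_n$ have bounded moments $c_j=\int au_j\varphi\,d\nu$ with $\sum_jc_j=0$. By (C.2), it remains to compare the two laws of $\mathbf d$.

By (C2), $\varphi$ is continuous and positive. So $\epsilon\varphi\ge2\epsilon'\omega$ for some $\epsilon'>0$ and some smooth, compactly supported density $\omega$ with $\int\omega'^2/\omega<\infty$. Interpolate linearly, with parameter $t\in[0,1]$, from the true edge densities at $\boldsymbol\alpha^h$ to (C.1). Independently give each edge the mark 1, 2, or 0, with probabilities $\epsilon'$, $\epsilon'$, and $1-2\epsilon'$. Draw its weight from $\omega$ if the mark is 1 or 2, and from the normalized remainder of its density otherwise.

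Let $\mathbf b_e\in\{0,1\}^n$ indicate the endpoints of $e$. Then $\mathbf d=X_0+X_1+X_2$, where $X_l$ sums $a_e\mathbf b_e$ over the edges marked $l$. Let $S_l$ be the corresponding sum of $\mathbf b_e\mathbf b_e^\top$. Since $\sum_e\mathbf b_e\mathbf b_e^\top$ has smallest eigenvalue $n-2$, (A2) gives $\lambda_{\min}(S_l)\ge cn$ for $l=1,2$ with probability tending to one. Condition on such marks.

For $l=1,2$, any $\mathbf v\in\mathbb R^n$ equals $\sum x_e\mathbf b_e$ over the edges marked $l$, where $x_e=\mathbf b_e^\top S_l^{-1}\mathbf v$ and $\sum x_e^2\le\|\mathbf v\|_2^2/(cn)$. For smooth, compactly supported $\Phi$, integration by parts gives
$$|\partial_{\mathbf v}E\Phi(\mathbf x+X_l)|=\Big|E\Big\{\Phi(\mathbf x+X_l)\sum x_e\frac{\omega'}{\omega}(a_e)\Big\}\Big|\le\frac{C\|\Phi\|_\infty\|\mathbf v\|_2}{\sqrt n}.$$
Let $\Psi$ be smooth and compactly supported with $|\Psi|\le1$, and put $\bar\Psi(\mathbf x)=E\Psi(\mathbf x+X_1+X_2)$. The last display shows that $\|\nabla\bar\Psi\|_2\le Cn^{-1/2}$. Applying it once with each mark shows that $\nabla^2\bar\Psi$ has operator norm at most $C/n$.

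Let $N$ be the set of $j$ for which edge $1j$ is marked 0. Then
$$\frac d{dt}E_t\bar\Psi(X_0)=\frac{-h}{(1-2\epsilon')\sqrt n}\sum_{j\in N}\int E_t\bar\Psi\{X_0+(x-a_{1j})\mathbf b_{1j}\}\,u_j(x)\varphi(x)\,dx .$$
Expand about $X_0$. Since $\int u_j\varphi=0$ and second moments are bounded, the $j$th integral is $c_j\mathbf b_{1j}^\top E_t\nabla\bar\Psi(X_0)+O(1/n)$. The derivative is therefore at most
$$\frac Cn\Big\{\Big(\sum_{j\in N}c_j\Big)^2+\sum_{j\in N}c_j^2\Big\}^{1/2}+\frac C{\sqrt n}$$
in absolute value. Because $\sum_jc_j=0$, the expression in braces has mean $O(n)$ over the marks. Integrating over $t$ and taking the supremum over $\Psi$ shows that the total variation distance tends to zero. ∎

## Appendix D: Proofs of the Upper Bounds

The arguments apply to any sequence with $\|\boldsymbol\alpha\|_\infty\le L$ and $G_n\to G$.

### D.1. A pilot estimator and Theorem 1(2)

For Theorem 1(2), let $T_n(a)=\pm a$, with the sign of $\mu'$. For Theorems 2 and 3, let $T_n=T_0^{(n)}$. Since $\varphi>0$ and class averages of a bounded function are uniformly bounded, the convergence in (C4) also holds in $L^2(H^2f^*\nu)$. In both cases, $\mu_n(\theta)=E_\theta T_n$ therefore satisfies $c\le\mu_n'\le C$ and $|\mu_n''|\le C$ for large $n$.

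Let $\tilde{\boldsymbol\alpha}\in[-L-1,L+1]^n$ solve
$$\sum_{j\ne i}T_n(a_{ij})=\sum_{j\ne i}\mu_n(\tilde\alpha_i+\tilde\alpha_j),\qquad i\le n,$$
and set it to zero if there is no solution. The Jacobian is positive definite on this box, so there is at most one solution.

Put $\boldsymbol\delta=\tilde{\boldsymbol\alpha}-\boldsymbol\alpha$, $\xi_{ij}=T_n(a_{ij})-ET_n(a_{ij})$, and $z_i=\sum_{j\neq i}\xi_{ij}$. Let $V$ be the Jacobian at $\boldsymbol\alpha$. The equations read
$$\boldsymbol\delta=V^{-1}\{\mathbf z-\mathbf R(\boldsymbol\delta)\},\qquad\|\mathbf R(\boldsymbol\delta)\|_\infty\le Cn\|\boldsymbol\delta\|_\infty^2 .$$
By Bernstein's inequality, $\|\mathbf z\|_\infty\le C\sqrt{n\log n}$ with probability tending to one. By (A3), the right side then maps an $\ell_\infty$ ball of radius $C\sqrt{\log n/n}$ into itself. Brouwer's theorem gives existence, and
$$\|\boldsymbol\delta\|_\infty=O_p(\sqrt{\log n/n}),\qquad\|\boldsymbol\delta-V^{-1}\mathbf z\|_\infty=O_p(\log n/n). \tag{D.1}$$

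Let $\mathcal G$ be generated by the weights at vertex 1. For Theorem 3, enlarge $\mathcal G$ by revealing the set $S$ of other edges that share a class with an edge at vertex 1, together with their weights.

**Lemma D.1.** *If $c_1,\dots,c_n$ are $\mathcal G$-measurable and uniformly bounded, then $\sum_ic_i\delta_i=O_p(\log n)$.*

**Proof.** Let $\mathbf x=V^{-1}\mathbf c$, so that $\|\mathbf x\|_\infty\le C/n$. By (D.1), it suffices to show that $\sum_{i<j}(x_i+x_j)\xi_{ij}=O_p(1)$. The edges at vertex 1 contribute $O(1)$ in expected absolute value. If $\mathcal G$ is not enlarged, the other terms have a sum with conditional mean zero and variance $O(1)$.

In the enlarged case the $\xi_e$ are bounded and $E|S|\le n^3p_n=O(n)$, so $S$ contributes $O_p(1)$. Given $\mathcal G$, the remaining weights are independent, each conditioned to avoid a set of probability at most $np_n=O(1/n)$. Their $\xi_e$ thus have conditional means $O(1/n)$. Their total contribution has conditional mean and variance $O(1)$. ∎

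The first equation and Lemma D.1 give $z_1=v_{11}\delta_1+O_p(\log n)$. Hence $\delta_1=O_p(n^{-1/2})$. For $T_n=\pm a$, Lindeberg's theorem now proves Theorem 1(2).

### D.2. A one-step estimator

Let $T$ be bounded, and let
$$\psi(a,\theta)=\sum_l\phi_l(\theta)\{T_l(a)-E_\theta T_l\} \tag{D.2}$$
be a finite sum with $\phi_l\in C^2$ and $T_l$ bounded. Define $\psi_n$ by replacing $T_l$ with $T_l^{(n)}$. For Theorem 2 we take $\psi=0$, and the weights $w_j$ defined next are not needed.

Let $\chi_j$ indicate that edge $1j$ is the only edge of the graph in its class. For $\boldsymbol\beta\in[-L-1,L+1]^n$, put
$$\Pi(c;\boldsymbol\beta)=\prod_{2\le i<l\le n}\{1-P_{\beta_i+\beta_l}(q_n=c)\},\qquad w_j(\boldsymbol\beta)=\frac{\chi_j}{\Pi(q_n(a_{1j});\boldsymbol\beta)} .$$
Class probabilities and their first two derivatives are bounded by $p_n$. So, if $\kappa<\infty$,
$$\frac1\Pi\le e^{\kappa/2}+o(1),\qquad|\partial_i\log\Pi|\le\frac Cn,\qquad\sum_{i,l}|\partial_i\partial_l\log\Pi|\le C. \tag{D.3}$$

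Let $\mathbf a_1$ denote the weights at vertex 1, and let $x_j$ be uniformly bounded functions of $\mathbf a_1$. We claim that
$$\sum_jw_j(\boldsymbol\alpha)x_j=\sum_jx_j+M_n+O_p(1), \tag{D.4}$$
where $E(M_n\mid\mathbf a_1)=0$ and $E(M_n^2\mid\mathbf a_1)\le\{e^{\kappa/2}-1+o(1)\}\sum_jx_j^2$.

Indeed, the expected number of edges at vertex 1 that share a class with another edge at vertex 1 is at most $n^2p_n=O(1)$. Let $M_n$ be the sum of $(w_j-1)x_j$ over the remaining $j$. Given $\mathbf a_1$, their $\chi_j$ are Bernoulli with means $\Pi(q_n(a_{1j});\boldsymbol\alpha)$. They have nonpositive covariances because $1-p-p'\le(1-p)(1-p')$. This proves the claim.

Define
$$U(\boldsymbol\beta)=\sum_{j\ge2}\big\{T^{(n)}(a_{1j})-E_{\beta_1+\beta_j}T^{(n)}+w_j(\boldsymbol\beta)\psi_n(a_{1j},\beta_1+\beta_j)\big\}.$$
This is computable from $D$, since a column with sum 2 identifies the single edge in its class. Let $\gamma(\theta)=E_\theta[\{T+\psi(\cdot,\theta)\}s_\theta]$, suppose that $\bar\gamma=\int\gamma\,dG\ne0$, and put
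$$\hat\alpha_1=\tilde\alpha_1+\frac{U(\tilde{\boldsymbol\alpha})}{\sum_{j\ge2}\gamma(\tilde\alpha_1+\tilde\alpha_j)} .$$

By (D.3), $|\partial_iU|\le C$ for $i\ge2$, and $\sum_{i,l}|\partial_i\partial_lU|\le Cn$. The function $U$ is $\mathcal G$-measurable. Taylor's formula, (D.1), and Lemma D.1 give
$$U(\tilde{\boldsymbol\alpha})=U(\boldsymbol\alpha)+\delta_1\partial_1U(\boldsymbol\alpha)+O_p(\log n).$$
Differentiating $E_\theta\psi_n=0$ gives $E_\theta\partial_\theta\psi_n=-E_\theta(\psi_ns_\theta)$. With (C4), (D.3), (D.4), and the law of large numbers, this yields $\partial_1U(\boldsymbol\alpha)/n\to-\bar\gamma$ in probability. Since $\delta_1=O_p(n^{-1/2})$ and $U(\boldsymbol\alpha)=O_p(\sqrt n)$,
$$\sqrt n(\hat\alpha_1-\alpha_1)=\frac{U(\boldsymbol\alpha)}{\bar\gamma\sqrt n}+o_p(1). \tag{D.5}$$

### D.3. Proof of Theorem 2(2)

Write $\hat\alpha_1^T$ for the one-step estimator with $\psi=0$. By (D.5), it is asymptotically normal with variance $1/J(G;T)$ when $J(G;T)>0$, and this holds jointly for finitely many $T$.

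By (C3), $J_0=\inf_GJ(G)>0$. Fix $\varepsilon<J_0/2$. The distributions on $\Theta$ form a weakly compact set, on which $J(\cdot)$ and $J(\cdot\,;T)$ are continuous. So there is a finite set $\mathcal T$ of bounded functions with $\max_{T\in\mathcal T}J(G;T)>J(G)-\varepsilon$ for every $G$. Define continuous weights, summing to one, by
$$\omega_T(G)\propto\{J(G;T)-J(G)+\varepsilon\}_+ .$$
Use the estimator $\sum_T\omega_T(\tilde G_n)\hat\alpha_1^T$, where $\tilde G_n$ is $G_n$ computed at $\tilde{\boldsymbol\alpha}$.

The weights converge in probability to $\omega_T(G)$. Those with $J(G;T)<J(G)-\varepsilon$ vanish with probability tending to one. Hence the estimator is asymptotically normal. Its variance is at most $1/\{J(G)-\varepsilon\}$ by Minkowski's inequality. It is at least $1/J(G)$, because it equals $1/J(G;T)$ for a linear combination $T$ of members of $\mathcal T$.

Every parameter sequence has a subsequence along which $G_n$ converges. So the bounded-Lipschitz distance between the law of the scaled error and $N(0,1/J(G_n))$, maximized over $\|\boldsymbol\alpha\|_\infty\le L$, has limit superior $O(\varepsilon)$. Letting $\varepsilon=\varepsilon_n\to0$ sufficiently slowly gives a single estimator with the stated limit. ∎

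### D.4. Proof of Theorem 3

The maps $\theta\mapsto s_\theta$ and $\theta\mapsto r_\theta$, with $r_\theta$ from Lemma 1, are continuous into $L^2(f^*\nu)$, and their values have mean zero under $f_\theta$. A smooth partition of unity on $\Theta$ and truncation therefore approximate either map by functions of the form (D.2), in $L^2(f_\theta\nu)$ and uniformly in $\theta$.

For part (1), let $T$ approximate $T_G$ and let $\psi$ approximate $e^{-\kappa/2}r_\theta$. By (D.4), $U(\boldsymbol\alpha)/\sqrt n$ is $o_p(1)$ plus a variable whose second moment has limit superior at most
$$\int E_\theta(T-E_\theta T+\psi)^2\,dG+(e^{\kappa/2}-1)\int E_\theta\psi^2\,dG .$$
By (2.1) and (2.2), both this quantity and $\bar\gamma$ tend to $J+e^{-\kappa/2}(I-J)$ as the approximations improve. Part (1) follows from (D.5).

For part (2), take $T=0$ and $\psi$ within $\varepsilon$ of $s_\theta$. Now $M_n=o_p(\sqrt n)$. So (D.5) gives a normal limit whose variance is within $O(\varepsilon)$ of $1/I(G)$, uniformly in $G$. Let $\varepsilon_n\to0$ slowly, as in Appendix D.3. ∎
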